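\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ouralg}{\texttt{S-DRO}\xspace}
\newcommand{\inner}{\texttt{SeriesMax}\xspace}

\title{A Sharp Tractability Threshold for Distributionally Robust\\ Optimization via Diffusion Ambiguity Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when Distributionally Robust Optimization (DRO) with a diffusion ambiguity set can be solved. In this framework an adversary retunes the score of a diffusion model and pays a multiplier $\mu$ times the score-matching loss. Existing guarantees assume that this nonconcave inner problem is solved exactly. For Lipschitz losses with values in $[0,1]$, we identify a critical multiplier $\mu_c$ that depends only on the time weighting of the score-matching loss. For $\mu>\mu_c$, the inner problem has exactly one stationary point, and it is the global maximizer. Its value and its output distribution can be computed to accuracy $\delta$ with $\mathrm{poly}(1/\delta)$ loss evaluations and diffusion runs, independently of the dimension $d$. For constant or monotone weightings the threshold is sharp: for $\mu<\mu_c$, a constant-accuracy approximation is NP-hard and needs $\Omega(2^d)$ loss evaluations, whatever the nominal diffusion. The main tool is a theorem of Lee--Yang type, stating that the worst-case density is holomorphic in $\mu_c/\mu$ on the whole unit disc. For convex losses and budgets in the tractable range, we obtain a globally convergent DRO algorithm that uses no maximization oracle.
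\end{abstract}

\section{Introduction}
Distributionally Robust Optimization (DRO) protects a decision against distribution shift by minimizing its largest expected loss over an ambiguity set. The set must be rich enough to contain the shifts that matter. It must also be simple enough for the inner maximization to be carried out, since an underestimate of the worst case certifies nothing.

The second requirement is well understood for the classical designs. A $\phi$-divergence ball has a low-dimensional convex dual \cite{bental}. With a Wasserstein penalty, the inner problem becomes concave once the multiplier exceeds the smoothness constant of the loss, whereas finding worst-case perturbations for ReLU networks is NP-hard \cite{sinha}.

Wen and Yang \cite{ddro} recently proposed a different design. Their ambiguity set consists of all diffusion models with small score-matching loss on the nominal data, and their algorithm \texttt{D-DRO} searches it by fine-tuning the last denoising steps with policy gradients. They aim for adversaries that are consistent with the data, reach beyond its support, and can be found efficiently. Their analysis gives stationary convergence of the outer loop, provided that every inner step returns an exact global maximizer of a nonconcave Lagrangian. Later analyses of generative DRO keep this oracle \cite{gasdro,gdro}. Whether it can be implemented has remained open. Appendix~\ref{app:related} discusses further related work.

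The obstacle is specific to this ambiguity set. The reward is averaged over the \emph{perturbed} trajectories, but the penalty is averaged over the \emph{nominal} ones. Hence the best perturbation at one time depends on what was done earlier, and the Bellman equation of standard diffusion fine-tuning is not available. We show that the problem nevertheless has an exact tractability threshold.

Our contributions are as follows.
\textbf{(1)} We derive a forward--backward system for the worst-case density and prove that its solution is holomorphic on the unit disc (Theorem~\ref{thm:ly}).
\textbf{(2)} Above the threshold, we prove that the policy gradient vanishes only at the global maximizer (Theorem~\ref{thm:global}).
\textbf{(3)} We give an inner maximization procedure whose number of calls is polynomial in the inverse accuracy and free of the dimension. It needs no concavity or differentiability of the loss (Theorem~\ref{thm:alg}).
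\textbf{(4)} We prove hardness below the threshold (Theorem~\ref{thm:hard}).
\textbf{(5)} We obtain global convergence for the min--max problem (Theorem~\ref{thm:outer}).

\section{DRO and Ambiguity Modeling}
\textbf{Distributionally Robust Optimization.}
Let $f(w,x)$ be the loss of a decision $w\in\mathcal W$ at an outcome $x\in\R^d$. Given an ambiguity set $\mathcal B_\epsilon$ with budget $\epsilon>0$, DRO solves
\begin{equation}\label{eq:dro}
\min_{w\in\mathcal W}\phi(w),\qquad \phi(w)=\sup_{Q\in\mathcal B_\epsilon}\E_{x\sim Q}[f(w,x)].
\end{equation}
We write $f(x)$ when $w$ is fixed.

\textbf{Tractability of an ambiguity model.}
We measure cost in \emph{calls}. A call is one evaluation of $f$ or of a subgradient $\nabla_wf$, one nominal sample, or one run of the nominal denoising or noising process from a given point over a given time interval. A run may simulate two copies whose Brownian motions have a prescribed correlation. No optimization or regression oracle is allowed. For standard Gaussian data with Ornstein--Uhlenbeck noising, a run is exact and takes $O(d)$ arithmetic operations and Gaussian draws.

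\section{Method}
\subsection{Diffusion Ambiguity Modeling}
\textbf{Diffusion models.}
We use the continuous-time model on which the analysis of \cite{ddro} rests. Time $t\in[0,1]$ runs in the direction of generation and covers the window that is fine-tuned, which may be any final part of the sampler. After a time change and a rescaling of space, the nominal sampler is
\[
\dd X_t=b(t,X_t)\dd t+\dd W_t,\qquad X_t\sim p_t,
\]
and $p_1$ is the nominal distribution. The noising process is its time reversal, with drift $\tilde b=-b+\nabla\log p_t$. We denote the two generators by $\cL,\tilde\cL$, and the transition operators from time $t$ to time $s$ by $P_{t,s}$ (for $s\ge t$) and $\tilde P_{t,s}$ (for $s\le t$).

\textbf{Diffusion ambiguity set.}
Changing the score by $u(t,x)$ changes the drift to $b+u$. We allow every Borel $u$ of at most linear growth in $x$, which covers all score networks admitted in \cite{ddro}. Let $\E^u$ and $q^u_t$ be the expectation and the marginals of this sampler started from $p_0$, and write $\E=\E^0$. The excess of the denoising score-matching loss over its minimum is
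\[
J(u)=\frac12\int_0^1\iota(t)\,\E_{p_t}|u(t,\cdot)|^2\dd t .
\]
In our time scale, the likelihood weighting of \cite{song} is $\iota\equiv1$. The ambiguity set is $\mathcal B_\epsilon=\{q_1^u:J(u)\le\epsilon\}$, and the inner step of \texttt{D-DRO} is
\begin{equation}\label{eq:inner}
F(\mu)=\sup_u\Phi_\mu(u),\qquad \Phi_\mu(u)=\E^u[f(X_1)]-\mu J(u).
\end{equation}
We call $u$ \emph{stationary} if its policy gradient is zero, that is, if $\frac{\mathrm d}{\mathrm ds}\Phi_\mu(u+s\chi)|_{s=0}=0$ for every bounded Borel $\chi$.

\textbf{Assumptions.}
Throughout, there is a number $L\ge2$ such that the following hold.
\begin{enumerate}
\item $p$ is positive and $C^{1,2}$, and $p_0$ has a finite second moment. The drifts $b,\tilde b$ and their $x$-derivatives are continuous, with $\|\nabla b\|_{\rm op},\|\nabla\tilde b\|_{\rm op}\le L$.
\item $\iota$ is positive and $C^1$, with $|(\log\iota)'|\le L$.
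\item $f(w,\cdot)$ takes values in $[0,1]$ and is $L$-Lipschitz.
\end{enumerate}

\textbf{The critical multiplier.}
Define
\begin{equation}\label{eq:muc}
\mu_c=\frac1{\iota(0)}+\int_0^1\big((1/\iota)'\big)_+\dd t,\qquad \mu_0=\frac1{\min_t\iota(t)} .
\end{equation}
Then $\mu_0\le\mu_c$. Equality holds if $\iota$ is constant, or monotone, or first nonincreasing and then nondecreasing. For the likelihood weighting, $\mu_c=1$ is the length of the range of the loss.

\subsection{Series-Based Inner Maximization}\label{sec:series}
Put $z=\mu_c/\mu$ and $f_\circ=2f-1$, and let
\[
\beta(t)=\frac1{2\mu_c\iota(t)},\qquad \alpha(t)=\beta(0)+\int_0^t|\beta'|\dd s .
\]
Since $\alpha(t)+\beta(t)=2\beta(0)+2\int_0^t(\beta')_+$, the definition of $\mu_c$ gives
\begin{equation}\label{eq:ab}
0<\beta\le\alpha,\qquad \alpha+\beta\le1 .
\end{equation}
For a bounded Lipschitz $\xi$ and a bounded Borel $S$, define the \emph{potentials}
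\[
\cP(\xi;S)_t=P_{t,1}\xi+\int_t^1P_{t,s}S_s\dd s,\qquad
\tilde\cP(\xi;S)_t=\tilde P_{t,0}\xi+\int_0^t\tilde P_{t,s}S_s\dd s .
\]
We will show that the worst-case density ratio $h_t=q_t/p_t$ is determined by
\begin{equation}\label{eq:system}
\begin{gathered}
v=\cP\big(zf_\circ;\ \beta h\,\nabla v\cdot\nabla v\big),\qquad
a=\tilde\cP\big(\beta(0)v_0;\ \beta'v-h\,\nabla a\cdot\nabla a\big),\\
h=(1+a-\beta v)^{-1}.
\end{gathered}
\end{equation}
The function $v$ carries the future loss backward in time, and $a$ carries the effect of earlier perturbations forward. We allow $z$ to be complex, with the dot product extended bilinearly.

The system can be solved by alternation. Start from $a^0=0$. \emph{Sweep} $j$ solves the first equation for $v^j$ with $a=a^{j-1}$ fixed, and then the second for $a^j$ with $v=v^j$ fixed.

It can also be expanded in powers of $z$. Starting from $v^{(0)}=a^{(0)}=0$ and $h^{(0)}=1$, the coefficients are
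\begin{equation}\label{eq:rec}
\begin{aligned}
v^{(n)}&=\cP\Big(\mathbf 1_{n=1}f_\circ;\ \beta\textstyle\sum_{i+k+l=n}h^{(l)}\,\nabla v^{(i)}\cdot\nabla v^{(k)}\Big),\\
a^{(n)}&=\tilde\cP\Big(\beta(0)v^{(n)}_0;\ \beta'v^{(n)}-\textstyle\sum_{i+k+l=n}h^{(l)}\,\nabla a^{(i)}\cdot\nabla a^{(k)}\Big),\\
h^{(n)}&=\textstyle\sum_{i=1}^nh^{(n-i)}\big(\beta v^{(i)}-a^{(i)}\big).
\end{aligned}
\end{equation}
For example, $\iota\equiv1$ gives $h_1^{(1)}=f-\tilde P_{1,0}P_{0,1}f$. To first order, a sample gains weight when its loss exceeds the mean loss of a copy that has been noised and denoised again. Our procedure \inner truncates the series $\sum_nz^nh^{(n)}$ and estimates each coefficient by a branching tree of nominal runs. It is specified in Appendix~\ref{app:alg}.

\subsection{\ouralg Algorithm}
Algorithm~\ref{alg} keeps the multiplier update of \texttt{D-DRO}, written in the variable $\nu=\mu\epsilon$. It replaces the maximization oracle by \inner and keeps the multiplier above $\mu_c$.

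\begin{algorithm}[h]
\caption{Series-based diffusion DRO (\ouralg)}\label{alg}
\begin{algorithmic}[1]
\Require Budget $\epsilon$; margin $r\in(0,1)$; accuracies $\delta,\delta'$; step size $\eta$; iteration number $H$.
\State Let $\nu_0=\max\{\epsilon\mu_c/r,\delta\}$ and $I=[\nu_0,\nu_0+1]$. Pick $(w_1,\nu_1)\in\mathcal W\times I$.
\For{$j=1,\dots,H$}
\State Draw $x\sim p_1$. Run \inner for $f(w_j,\cdot)$ and $\mu=\nu_j/\epsilon$ with accuracy $\delta'$.
\State Let $\hat h\in[0,\frac1{1-r}]$ and $\hat J\in[0,1]$ be its estimates of $h_1(x)$ and of the optimal penalty $\mu J(u^*)$.
\State $(w_{j+1},\nu_{j+1})\gets\mathrm{Proj}_{\mathcal W\times I}\big[(w_j,\nu_j)-\eta\,\big(\hat h\,\nabla_wf(w_j,x),\ 1-\hat J/\nu_j\big)\big]$.
\EndFor
\State \Return $\bar w=\frac1H\sum_{j\le H}w_j$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
A perturbation argument solves \eqref{eq:system} when $|z|$ is small in terms of $L$. Our first result shows that the solution extends to the whole unit disc, with bounds that involve neither $L$ nor $d$.

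\begin{theorem}[Lee--Yang Property]\label{thm:ly}
For every complex $|z|<1$, the sweeps are well defined and converge to a solution $(v,a,h)$ of \eqref{eq:system}. This solution is uniformly Lipschitz in $x$, holomorphic in $z$, and real for real $z$. At every $(t,x)$,
\[
|v|\le|z|,\qquad |a|\le\alpha|z|,\qquad |v^j-v|\le2|z|^{2j+1},\qquad |a^j-a|\le2\alpha|z|^{2j+1}.
\]
Its Taylor coefficients are given by \eqref{eq:rec}, and $|h^{(n)}|\le1$ for every $n$.
\end{theorem}

The proof is in Appendix~\ref{app:ly}. If one unknown is frozen, a M\"obius map linearizes the equation for the other. M\"obius maps send discs to discs, and \eqref{eq:ab} is the condition that keeps their poles outside the unit disc.

\begin{theorem}[Global Optimality]\label{thm:global}
Let $\mu>\mu_c$ and $z=\mu_c/\mu$. Up to null sets, $\Phi_\mu$ has exactly one stationary point, the bounded field $u^*=\beta h\nabla v$. Its marginals are $h_tp_t$, and
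\begin{equation}\label{eq:ratio}
\frac1{1+z}\le h\le\frac1{1-z}.
\end{equation}
It is the global maximizer, and every $u$ satisfies
\begin{equation}\label{eq:sandwich}
(1-z)\,\mu J(u-u^*)\ \le\ F(\mu)-\Phi_\mu(u)\ \le\ \frac{\mu J(u-u^*)}{1-z}.
\end{equation}
With $c_n=\E_{p_1}[f\,h_1^{(n)}]$, we have
\begin{equation}\label{eq:value}
F(\mu)=\sum_{n\ge0}\frac{c_nz^n}{n+1},\qquad \mu J(u^*)=\sum_{n\ge1}\frac{n\,c_nz^n}{n+1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:global}. The bound \eqref{eq:sandwich} applies in particular to finite networks. A network is a near-optimal adversary exactly when it approximates $u^*$ in the score-matching norm.

\begin{theorem}[Convergence of Inner Maximization]\label{thm:alg}
Let $z=\mu_c/\mu<1$ and $0<\delta\le1/2$. For an absolute constant $C$, put
\[
n_0=\Big\lceil\frac{\log\big(3/((1-z)\delta)\big)}{\log(1/z)}\Big\rceil,\qquad N=(L^{n_0}/\delta)^C .
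\]
With at most $N$ calls and $N$ further scalar operations, \inner estimates $F(\mu)$, $\mu J(u^*)$, and $h_1(x)$ at any given $x$, each with mean absolute error at most $\delta$. With $O(N/(1-z))$ expected calls, it draws a sample whose law is within total variation $\delta$ of the worst-case distribution $q_1^{u^*}$.
\end{theorem}

The proof is in Appendix~\ref{app:cost}. For fixed $z<1$ the cost is $(1/\delta)^{O(\log L)}$. It is polynomial in $1/\delta$ for fixed $L$, polynomial in $L$ for fixed $\delta$, and independent of $d$. The next result shows that the range of multipliers cannot be enlarged when $\mu_0=\mu_c$.

\begin{theorem}[Hardness of Inner Maximization]\label{thm:hard}
Let $\rho=\mu/\mu_0\in(0,1)$ and $\kappa=1-\rho+\rho\log\rho>0$. Fix any nominal diffusion in each dimension $d\ge3$, and consider $1$-Lipschitz losses with values in $[0,1]$.
\begin{enumerate}
\item Any algorithm that estimates $F(\mu)$ within $\kappa/3$ with probability at least $2/3$ needs at least $2^d/3$ evaluations of $f$ in the worst case.
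\item If $f$ is given as a ReLU network, approximating $F(\mu)$ within $\kappa/3$ is NP-hard.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The same threshold separates two of the aims of diffusion ambiguity modeling. Above it, the worst case is computable, but by \eqref{eq:ratio} it only reweights the nominal distribution. Below it, there are losses for which near-optimal adversaries put mass almost $\kappa$ or more on a set of nominal probability at most $2^{-d}$. These are the losses that make the problem intractable.

For the min--max problem, fix $r\in(0,1)$ and let $\epsilon_r(w)$ be the value of $J(u^*)$ for the loss $f(w,\cdot)$ at $\mu=\mu_c/r$.

\begin{theorem}[Global Convergence of \ouralg]\label{thm:outer}
Let $\mathcal W$ be convex and compact with diameter $D$, and let $f(\cdot,x)$ be convex with measurable subgradients of norm at most $G$. For $0<\delta\le1/2$, set
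\[
B=\frac G{1-r}+\frac1\delta,\qquad H=\Big\lceil\frac{(D+1)^2B^2}{\delta^2}\Big\rceil,\qquad \eta=\frac{D+1}{B\sqrt H},\qquad \delta'=\frac{\delta}{DG+1/\delta}.
\]
Then, for every $w\in\mathcal W$,
\begin{equation}\label{eq:outer}
\E[\phi(\bar w)]\le\phi(w)+\frac{\mu_c}r\big(\epsilon-\epsilon_r(w)\big)_++3\delta .
\end{equation}
For fixed $L$ and $r$, the number of calls is polynomial in $D,G,1/\delta$ and independent of $d$ and $\epsilon$. Moreover,
\begin{equation}\label{eq:budget}
\epsilon_r(w)\ge\frac{(1-r)r^2}{2(1+r)}\,\frac{\sigma^2(w)}{\mu_c^2},\qquad
\sigma^2(w)=\int_0^1\frac{\E_{p_t}|\nabla P_{t,1}f(w,\cdot)|^2}{\iota(t)}\dd t .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:outer}. Thus \ouralg solves \eqref{eq:dro} globally whenever $\epsilon\le\epsilon_r(w^*)$ at one minimizer $w^*$. For $\iota\equiv1$ we have $\sigma^2(w)=\E\,\mathrm{Var}(f(w,X_1)\mid X_0)$, and $r=1/2$ covers all budgets up to $\sigma^2(w^*)/24$. Without a condition of this kind, even evaluating $\phi$ is hard for every fixed $\epsilon>0$ (Appendix~\ref{app:hard}).

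\section{Conclusion}
For constant and monotone weightings, the inner maximization of diffusion-based DRO has a sharp computational threshold at $\mu\min_t\iota(t)=1$. Above it there is a single stationary point, which can be computed at a dimension-free cost. Below it the problem is intractable in the worst case. We have not settled the case $\mu=\mu_c$, nor the interval $[\mu_0,\mu_c]$ for other weightings. Our results concern the continuous-time sampler and stationarity in function space, so a particular network parameterization may add stationary points of its own. The exponent in Theorem~\ref{thm:alg} is large, and we report no experiments.

\appendix
\section{Related Work}\label{app:related}
\subsection{Distributionally Robust Optimization}
The diffusion ambiguity set and the Lagrangian \eqref{eq:inner} are due to \cite{ddro}. They are extended to other generative models in \cite{gasdro} and to decision-focused learning in \cite{3d}. Zhang, Li and Jin \cite{gdro} constrain a generator by a Sinkhorn divergence and state the exact inner oracle as a hypothesis. Sinha, Namkoong and Duchi \cite{sinha} introduced the principle that a large multiplier makes a nonconcave adversary tractable. Their threshold is the curvature of the loss, whereas ours depends on the loss only through its range.

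The static counterpart of \eqref{eq:inner} is DRO with the divergence $D_{\rm KL}(p_1\|Q)$ \cite{bental,vp}. There the worst-case density is proportional to $1/(\mathrm{const}-f)$, and a singular part can appear at the maximizers of $f$ when the multiplier is small. This formula guided \eqref{eq:system}. It does not solve \eqref{eq:inner}, because the diffusion adversary must start from $p_0$, use a Markov drift within a finite window, and pay a time-dependent weight.

\subsection{Fine-Tuning of Generative Models}
Most theory for reward fine-tuning uses a KL penalty averaged over the fine-tuned trajectories, so that dynamic programming applies; see \cite{han} for linear convergence of policy iteration. Moitra, Risteski and Rohatgi \cite{mrr} study the tractability of KL- and Wasserstein-regularized alignment. Ye \emph{et al.}\ \cite{ddrl} use the denoising loss as an off-policy penalty and identify the optimum for the likelihood weighting over the full sampler. To our knowledge, no earlier work proves uniqueness of stationary points or a complexity threshold for the off-policy problem.

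\subsection{Sources of the Techniques}
Turning holomorphy of Lee--Yang type \cite{ly} into an algorithm by truncating a Taylor series is Barvinok's method \cite{barvinok}. For uniform $p$ and constant $\iota$, the cost $J$ is the action of the Kipnis--Marchioro--Presutti heat conduction model \cite{bgl}. Its hidden $SU(1,1)$ symmetry \cite{tkl} and its integrability in one dimension \cite{bsm} are known in physics. Heydecker \cite{hey} showed that this action lets narrow spikes move at vanishing cost when $d\ge3$. The second half of Lemma~\ref{lem:move} uses the same mechanism. The scheme in Lemma~\ref{lem:disc} is in the spirit of constructions of manifold-valued martingales with a prescribed limit \cite{kendall,darling}.

Branching diffusions \cite{branch} and nonlinear Monte Carlo methods \cite{mlp,poly} solve semilinear equations in high dimension. They treat equations running in one time direction, while \eqref{eq:system} couples two directions through quadratic gradient terms. Our estimator combines branching with multi-index sampling \cite{mimc} and with the estimation of degree-one Hermite weight from weakly correlated inputs \cite{mors}.

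\section{Preliminaries of Diffusion Models}\label{app:prelim}
We collect standard facts. The time reversal of the nominal process has transition operators $\tilde P$ \cite{hp}, and every statement about $P$ and $\cP$ has a mirror image for $\tilde P$ and $\tilde\cP$. The letter $C$ denotes an absolute constant and $K$ a quantity bounded by $L^C$. Both may change from line to line.

\textbf{Gradient bounds.}
Two copies of $X$ driven by the same Brownian motion from time $t$ to time $s$ separate by a factor at most $e^{L(s-t)}$, and $\|\nabla_xX_s-I\|_{\rm op}\le e^{L(s-t)}-1$. Together with the Bismut--Elworthy--Li formula \cite{el}, this gives
\begin{equation}\label{eq:grad}
\|\nabla P_{t,s}\psi\|_\infty\le C\min\{\Lip\psi,\ (s-t)^{-1/2}\|\psi\|_\infty\}\qquad(0<s-t\le1/L).
\end{equation}
For longer intervals, the Markov property gives the bound $C\sqrt L\|\psi\|_\infty$.

\textbf{Potentials.}
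Let $\|S\|_4$ be the infimum of $\|m\|_{L^4[0,1]}$ over functions $m$ with $|S(t,x)|\le m(t)$. For $Y=\cP(\xi;S)$, put $\|Y\|_*=\|\xi\|_\infty+\Lip\xi+\|S\|_4$. By \eqref{eq:grad} and H\"older's inequality,
\begin{equation}\label{eq:pot}
\|Y\|_\infty+\sup_t\Lip Y_t\le K\|Y\|_* .
\end{equation}
The function $Y$ is continuous, and is $C^1$ in $x$ for $t<1$. By interior parabolic regularity it lies locally in the Sobolev space $W^{1,2}_k$ for every finite $k$, solves $\partial_tY+\cL Y+S=0$ almost everywhere, and obeys It\^o's formula \cite{krylov}. The same local regularity holds for $\psi_s(x)=\E^u[\psi(X_t)\mid X_s=x]$ when $\psi$ is bounded and continuous. In particular $\dd\psi_s(X_s)=\nabla\psi_s\cdot\dd W^u_s$, where $\dd W^u=\dd W-u\dd s$.

\textbf{Change of measure.}
For $u$ of linear growth, the perturbed SDE has a unique weak solution. Its law is equivalent to the nominal one, with the Girsanov density. By the superposition principle \cite[Theorem~2.5]{trev}, a weakly continuous curve of probability measures $q_t$ that solves its Fokker--Planck equation, with $\iint|b+u|\dd q_t\dd t<\infty$, consists of the marginals of that SDE.

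\textbf{Stability of backward SDEs.}
Let $\bar{\mathsf F}(s,x,y,\zeta)$ be bounded, and Lipschitz in $(y,\zeta)$. Start $X$ at $(t,x)$, and let the square-integrable adapted pair $(\mathsf Y,\mathsf Z)$ solve
\begin{equation}\label{eq:bsde}
\mathsf Y_s=\xi(X_1)+\int_s^1\bar{\mathsf F}(s',X_{s'},\mathsf Y_{s'},\mathsf Z_{s'})\dd s'-\int_s^1\mathsf Z\cdot\dd W+\mathsf E_1-\mathsf E_s,
\end{equation}
where $\mathsf E$ is adapted and $\mathsf E_t=0$. If $\E\sup_s|\mathsf E_s|^2\to0$, then $\mathsf Y_t$ converges to its value for $\mathsf E=0$. This is the a priori estimate \cite[Proposition~2.1]{epq} applied to $\mathsf Y+\mathsf E$. It holds for vector-valued, and hence complex-valued, $\mathsf Y$.

\section{Details of \inner in Algorithm~\ref{alg}}\label{app:alg}
\subsection{Gradient Pairings from Correlated Runs}
Gradients enter \eqref{eq:rec} only through pairings $\nabla Y\cdot\nabla Y'$ of two real potentials of the same direction. We estimate a pairing directly, without estimating either gradient. Let $0<\tau\le1/L$ and $t\le1-\tau$. Start $X,X^\tau,X^0$ at $(t,x)$ and drive them by $W$, $\tau W+\sqrt{1-\tau^2}\,W'$ and $W'$, where $W'$ is an independent Brownian motion. Define
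\[
\Gamma_\tau(Y,Y')(t,x)=\tau^{-2}\,\E\Big[Y_{t+\tau}(X_{t+\tau})\big(Y'_{t+\tau}(X^\tau_{t+\tau})-Y'_{t+\tau}(X^0_{t+\tau})\big)\Big],
\]
and put $\Gamma_\tau=0$ for $t>1-\tau$.

\begin{lemma}\label{lem:pair}
$\|\Gamma_\tau(Y,Y')-\nabla Y\cdot\nabla Y'\|_4\le K\tau^{1/4}\|Y\|_*\|Y'\|_*$.
\end{lemma}
\begin{proof}
Normalize both norms to one. By \eqref{eq:pot}, the times $t>1-\tau$ contribute at most $K\tau^{1/4}$. Let $t\le1-\tau$ and $A=Y_{t+\tau}(X_{t+\tau})$. Then
\[
A-\E A=\int_t^{t+\tau}\zeta_s\cdot\dd W_s,\qquad \zeta_s=(\nabla P_{s,t+\tau}Y_{t+\tau})(X_s),\qquad|\zeta_s|\le K .
\]
So $\mathrm{Var}\,A\le K\tau$, and the first Wiener chaos of $A$ is $\int\E\zeta_s\cdot\dd W_s$. Define $A',\zeta'$ in the same way from $Y'$. By Mehler's formula, $\tau^2\Gamma_\tau=\sum_{k\ge1}\tau^k\E[A_kA'_k]$, where $A_k,A'_k$ are the $k$-th chaos components. Bounding the terms $k\ge2$ by Cauchy--Schwarz gives
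\[
\Big|\Gamma_\tau-\frac1\tau\int_t^{t+\tau}\E\zeta_s\cdot\E\zeta'_s\dd s\Big|\le K\tau .
\]
The chain rule gives $\zeta_t=\E[(\nabla_xX_s)^\top\zeta_s]$, so $|\E\zeta_s-\zeta_t|\le K\tau$. Finally, let $S$ be the source of $Y$. Then $Y_t=P_{t,t+\tau}Y_{t+\tau}+\int_t^{t+\tau}P_{t,s}S_s\dd s$, and \eqref{eq:grad} with H\"older's inequality gives $|\nabla Y_t(x)-\zeta_t|\le C\tau^{1/4}$. The same bounds hold for $Y'$, and the lemma follows.
\end{proof}

Put $\tau_j=2^{-j}/L$, $D_0=\Gamma_{\tau_0}$, and $D_j=\Gamma_{\tau_j}-\Gamma_{\tau_{j-1}}$ for $j\ge1$. Lemma~\ref{lem:pair} and \eqref{eq:pot} give
\begin{equation}\label{eq:levels}
\nabla Y\cdot\nabla Y'=\sum_{j\ge0}D_j(Y,Y'),\qquad \|D_j(Y,Y')\|_4\le K2^{-j/4}\|Y\|_*\|Y'\|_* ,
\end{equation}
where the series converges in $\|\cdot\|_4$.

\subsection{The Tree Estimator}
Substitute \eqref{eq:rec} into itself and expand all sums, splitting each potential into its boundary term and its source terms. This writes $h^{(n)}$ as a sum of expression trees, each with $n$ leaves equal to $f_\circ$. The order stays constant along at most three successive symbols, $h^{(n)}\to a^{(n)}\to v^{(n)}$. After that the branch ends or splits into at least two positive orders. So each tree has at most $Cn$ nodes, taken from finitely many types, and there are at most $C^n$ trees.

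A tree has $m\le n$ pairings. For $\mathbf j\in\{0,1,\dots\}^m$, the \emph{labelled tree} is obtained by replacing the $i$-th pairing with $D_{j_i}$. Write $|\mathbf j|=\sum_ij_i$. We evaluate a labelled tree at $(t,x)$ recursively, with fresh randomness at each node.
\begin{itemize}
\item For a time integral, draw a uniform time and multiply by the length of the interval.
\item For $P$ or $\tilde P$, make one run and evaluate the subtree at its endpoint.
\item For a product, evaluate the factors independently.
\item For $D_j$, choose one of its at most four terms uniformly at random and run the corresponding pair of paths. Evaluate the two subtrees at the two endpoints, and multiply by the coefficient of the term and by the number of terms.
\end{itemize}
Given $n_0$ and a level $M$, one trial of \inner does the following for each $n\le n_0$. It picks uniformly one labelled tree of $h^{(n)}$ with $|\mathbf j|\le M$, evaluates it at $(1,x)$, and multiplies by the number of such trees. The results are summed with weights $z^n$. For $F(\mu)$ and $\mu J(u^*)$, each trial draws a fresh $x\sim p_1$, multiplies by $f(x)$, and uses the weights in \eqref{eq:value}. The output is the average of independent trials, clipped to $[0,\frac1{1-z}]$ for $h_1(x)$ and to $[0,1]$ for the other two quantities.

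\section{Theorem Proofs}
\subsection{Proof of Theorem~\ref{thm:ly}}\label{app:ly}
\subsubsection{Invariance of the Disc}
\begin{lemma}\label{lem:disc}
Let $\xi(x)$, $g(t,x)$ and $c(t,x)$ be complex-valued, continuous, and uniformly Lipschitz in $x$. Suppose $|\xi|,|g|\le R<1$ and $\sup|c|<1$. Let $\lambda(t)$ be real and continuous, and put
\[
\mathsf F(t,x,y,\zeta)=\frac{c\,\zeta\cdot\zeta}{1-cy}+\lambda g-|\lambda|y .
\]
Then $Y=\cP(\xi;\mathsf F(\cdot,\cdot,Y,\nabla Y))$ has a unique solution that is uniformly Lipschitz in $x$ and satisfies $|Y|\le R$. It is real if the data are real. If the data are holomorphic in a parameter $z$ and the hypotheses hold locally uniformly in $z$, then $Y$ is holomorphic in $z$, with a locally uniform Lipschitz bound.
\end{lemma}
\begin{proof}
\emph{Step 1: a scheme that preserves the disc.}
Fix $t<1$ and a uniform grid $t=t_0<\dots<t_k=1$ with mesh $\Delta$ so small that $\Delta\|\lambda\|_\infty\le1$. Let $M_c(y)=y/(1-cy)$. Set $y_k=\xi$ and
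\begin{equation}\label{eq:scheme}
y_i(x)=(1-\Delta|\lambda|)\,M_c^{-1}\Big(\E\big[M_c\big(y_{i+1}(X_{t_{i+1}})\big)\mid X_{t_i}=x\big]\Big)+\Delta\lambda g,
\end{equation}
where $c,g,\lambda$ are evaluated at $(t_i,x)$. Since $|c|<1$, the map $M_c$ has no pole in the closed unit disc. It therefore maps $\{|y|\le R\}$ bijectively onto a disc, which is convex. So the term $M_c^{-1}(\cdots)$ has modulus at most $R$. As $y_i$ is a convex combination of this term and $\pm g$, we get $|y_i|\le R$.

\emph{Step 2: a Lipschitz bound.}
Let $\ell_i,\ell_c,\ell_g$ be the Lipschitz constants in $x$ of $y_i,c,g$, viewed as maps into the unit disc with its Poincar\'e distance. The constants $\ell_k,\ell_c,\ell_g$ are finite. Fix $x\ne x'$ and couple the two diffusions synchronously. The inputs of \eqref{eq:scheme} at $x$ and $x'$ form pairs $(y,y')$: one for $c$, one for $g$, and one for each sample path. Every pair is at Poincar\'e distance at most
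\[
\Theta=\max\{\ell_c,\ell_g,e^{L\Delta}\ell_{i+1}\}\,|x-x'| .
\]
We may assume $\Theta>0$. Let $s\in(0,1)$ be at distance $\Theta$ from $0$. Replace each input by
\[
\omega\mapsto\frac{y+\vartheta\omega}{1+\bar y\vartheta\omega},\qquad\text{where}\quad\vartheta=\frac{y'-y}{s(1-\bar yy')},\quad|\vartheta|\le1 .
\]
This is a holomorphic self-map of the unit disc that sends $0$ to $y$ and $s$ to $y'$. For $\omega$ in a compact subdisc, all inputs stay in one compact subdisc. By the argument of Step~1, the output of \eqref{eq:scheme} is then a holomorphic self-map of the unit disc. It sends $0$ to $y_i(x)$ and $s$ to $y_i(x')$. The Schwarz--Pick lemma gives
\[
\ell_i\le\max\{\ell_c,\ell_g,e^{L\Delta}\ell_{i+1}\},\qquad\text{hence}\qquad \ell_i\le e^L\max\{\ell_c,\ell_g,\ell_k\}.
\]
So all $y_i$ have a Euclidean Lipschitz constant $\ell$ that is independent of $t$ and of the grid.

\emph{Step 3: the limit.}
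Start $X$ at $(t,x)$. Put $\mathsf Y_t=y_0(x)$, $c_i=c(t_i,X_{t_i})$, and
\[
\mathsf Y_s=M_{c_i}^{-1}\Big(\E\big[M_{c_i}\big(y_{i+1}(X_{t_{i+1}})\big)\mid\mathcal F_s\big]\Big)\qquad(t_i<s\le t_{i+1}).
\]
Then $|\mathsf Y|\le R$. Since $M_c''/M_c'=2c/(1-cy)$, It\^o's formula gives, on each interval,
\[
\dd\mathsf Y=\mathsf Z\cdot\dd W-\frac{c_i\,\mathsf Z\cdot\mathsf Z}{1-c_i\mathsf Y}\dd s,\qquad
\mathsf Z_s=(1-c_i\mathsf Y_s)^2\,\big(\nabla P_{s,t_{i+1}}[M_{c_i}\circ y_{i+1}]\big)(X_s).
\]
By Step~2, $|\mathsf Z|\le B_0$ for a constant $B_0\ge2\ell$ independent of $t$, $x$ and the grid. At grid points, $\mathsf Y_{t_i}-\mathsf Y_{t_i+}=\Delta(\lambda g-|\lambda|\mathsf Y_{t_i+})$.

Let $\bar{\mathsf F}$ be $\mathsf F$ composed with the projections onto $\{|y|\le R\}$ and $\{|\zeta|\le B_0\}$. It is bounded, and Lipschitz in $(y,\zeta)$. The pair $(\mathsf Y,\mathsf Z)$ solves \eqref{eq:bsde}, where $\mathsf E$ consists of two errors. One comes from freezing $c$, and the other from replacing $\int(\lambda g-|\lambda|\mathsf Y)\dd s$ by its Riemann sum. The functions $c,g,\lambda$ are bounded and continuous, and $\E|\mathsf Y_s-\mathsf Y_{t_i+}|^2=O(\Delta)$ on each interval. Hence $\E\sup|\mathsf E|^2\to0$ as $\Delta\to0$.

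By \eqref{eq:grad} and the contraction principle on short time intervals, $Y=\cP(\xi;\bar{\mathsf F}(\cdot,\cdot,Y,\nabla Y))$ has a unique solution. The pair $(Y_s(X_s),\nabla Y_s(X_s))$ solves \eqref{eq:bsde} with $\mathsf E=0$. By stability, $y_0(x)\to Y_t(x)$. Thus $|Y|\le R$ and $\Lip Y_t\le\ell$, so the projections are inactive and $Y$ solves the stated equation. Uniqueness follows by taking $B_0$ large enough to cover two given solutions.

Real data give real $y_i$, and holomorphic data give holomorphic $y_i$. A bounded pointwise limit of holomorphic functions is holomorphic. The bound of Step~2 is locally uniform in $z$.
\end{proof}

\subsubsection{Convergence of the Sweeps}
\emph{The sweeps are well defined.}
Suppose $a^{j-1}$ is continuous, Lipschitz in $x$ locally uniformly in $z$, holomorphic in $z$, and bounded by $\alpha|z|$. The equation for $v^j$ is that of Lemma~\ref{lem:disc} with $R=|z|$, $\xi=zf_\circ$, $g=\lambda=0$ and $c=\beta/(1+a^{j-1})$. By \eqref{eq:ab},
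\[
|c|\le\frac{\beta}{1-\alpha|z|}\le\frac{\beta}{\beta+\alpha(1-|z|)}<1 .
\]
So $|v^j|\le|z|$. Next, $\alpha'=|\beta'|$ and $\alpha(0)=\beta(0)$. The equation for $a^j/\alpha$ is therefore the mirror image of that of Lemma~\ref{lem:disc}, with $\xi=v_0^j$, $g=v^j$, $\lambda=\beta'/\alpha$ and $c=-\alpha/(1-\beta v^j)$. Again by \eqref{eq:ab},
\[
|c|\le\frac{\alpha}{1-\beta|z|}\le\frac{\alpha}{\alpha+\beta(1-|z|)}<1 .
\]
Both bounds on $|c|$ are uniform in $t$ and locally uniform in $z$. So $|a^j|\le\alpha|z|$, and the induction continues.

\emph{The rate.}
The gradients are holomorphic in $z$, being locally bounded limits of difference quotients. By Cauchy's formula we may compare Taylor coefficients in each equation. Both $v^j$ and $a^j$ vanish at $z=0$, so the pairings vanish to second order. Hence the coefficients of $v^j$ up to order $n$ are determined by those of $a^{j-1}$ up to order $n-2$. The coefficients of $a^j$ up to order $n$ are determined by those of $v^j$ up to order $n$. By induction, all sweeps $j'\ge j$ agree up to order $2j$. The Schwarz lemma gives
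\[
|v^{j'}-v^j|\le2|z|^{2j+1},\qquad|a^{j'}-a^j|\le2\alpha|z|^{2j+1}.
\]
So the sweeps converge at the stated rate to a holomorphic limit, whose coefficients satisfy \eqref{eq:rec}.

\emph{The limit solves \eqref{eq:system}.}
Fix $z$ and let $G_j=\sup_t\Lip v_t^j$, which is finite. The source of $v^j$ is at most a constant times $1+G_j^2$. For $j\ge m$ and $\tau\le1/L$, write the equation for $v^j$ on $[t,\min\{t+\tau,1\}]$. If $t+\tau<1$, split $v^j_{t+\tau}=v^m_{t+\tau}+(v^j-v^m)_{t+\tau}$. Otherwise use the Lipschitz bound on the boundary data. Then \eqref{eq:grad} gives
\[
G_j\le A\big(|z|^{2m}\tau^{-1/2}+G_m+1+\sqrt\tau\,G_j^2\big),
\]
where $A$ does not depend on $j,m,\tau$. Fix $m$ with $4A^2|z|^{2m}\le1/4$. If $4AG_j\ge\sqrt L$, the choice $\sqrt\tau=1/(4AG_j)$ is allowed, and it yields $G_j\le2A(G_m+1)$. Thus $\sup_jG_j<\infty$. The boundary data of $a^j$ are now uniformly Lipschitz, so the same argument applies to $a^j$.

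All sources are therefore uniformly bounded. For $t\le1-\tau$, \eqref{eq:grad} gives
\[
\|\nabla(v^j-v^{j'})_t\|_\infty\le A'\big(\tau^{-1/2}\|v^j-v^{j'}\|_\infty+\sqrt\tau\big),
\]
with $A'$ independent of $j,j',\tau$, and similarly for $a^j$. So the gradients converge for every $t\in(0,1)$, and dominated convergence yields \eqref{eq:system}.

\emph{The coefficients.}
We have $|1/h-1|\le(\alpha+\beta)|z|<1$, which is equivalent to $\operatorname{Re}h>1/2$. So $2h-1$ has positive real part on the unit disc and equals $1$ at $z=0$. By Carath\'eodory's inequality, its coefficients have modulus at most $2$. Hence $|h^{(n)}|\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
We write $\iint$ for integration over $[0,1]\times\R^d$. Since $2z\mu\iota=1/\beta$, it is convenient to use
\[
\Psi(u)=2z\Phi_\mu(u)-z=\E^u[zf_\circ(X_1)]-\iint\frac{p|u|^2}{2\beta}.
\]
Let $v^u_t(x)=\E^u[zf_\circ(X_1)\mid X_t=x]$, so that $|v^u|\le z$. By Girsanov's theorem and the It\^o isometry, the derivative of $\Psi$ in a bounded direction $\chi$ is $\iint(q^u\nabla v^u-pu/\beta)\cdot\chi$. Thus $u$ is stationary if and only if
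\begin{equation}\label{eq:stat}
p\,u=\beta\,q^u\nabla v^u\quad\text{almost everywhere.}
\end{equation}

\subsubsection{Bound of the Density Ratio at a Stationary Point}
Let $u$ be any stationary point. Consider the $\E^u$-martingale
\[
N_t=1-\int_0^t\beta\nabla v^u\cdot\dd W^u=1-\beta(t)v^u_t(X_t)+\beta(0)v^u_0(X_0)+\int_0^t\beta'v^u_s(X_s)\dd s .
\]
The second form shows that $|N_t-1+\beta(t)v_t^u(X_t)|\le\alpha(t)z$. For bounded continuous $\psi$, let $\psi_s(x)=\E^u[\psi(X_t)\mid X_s=x]$. The It\^o isometry and \eqref{eq:stat} give
\[
\E^u[N_t\psi(X_t)]=\E\psi_0(X_0)-\E^u\!\int_0^t\beta\nabla v^u\cdot\nabla\psi_s\dd s
=\E\psi_0(X_0)-\E\!\int_0^tu\cdot\nabla\psi_s\dd s .
\]
The first integral converges absolutely by Cauchy--Schwarz, and hence so does the second. Under the nominal law, $\psi_s(X_s)+\int_0^su\cdot\nabla\psi_{s'}\dd s'$ is a local martingale. It is dominated by an integrable variable, so it is a martingale. The right side above therefore equals $\E\psi(X_t)$. We conclude that
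\[
y_t:=p_t/q_t^u=\E^u[N_t\mid X_t],\qquad\text{so}\qquad|y-1+\beta v^u|\le\alpha z .
\]
By \eqref{eq:ab}, this gives $|y-1|\le z$ and $y\ge1-z+\beta(z-v^u)$. Since $\beta\le1/2$, both $\beta(z-v^u)$ and $\beta(z+v^u)$ lie in $[0,z]$. Hence
\begin{equation}\label{eq:cert}
\frac{\beta(z-v^u)}y\le z,\qquad\frac{\beta(z+v^u)}y\le\frac z{1-z}.
\end{equation}

\subsubsection{Every Stationary Point Is the Global Maximizer}
Let $\chi$ have linear growth. The Girsanov density of $\E^{u+\chi}$ with respect to $\E^u$ is $e^{\Xi}$, where $\Xi=\int\chi\cdot\dd W^u-\frac12\int|\chi|^2\dd t$. Multiply the inequality $e^\Xi\ge1+\Xi$ by $z\pm zf_\circ(X_1)\ge0$ and take expectations. The two signs give
\begin{equation}\label{eq:taylor}
-\frac12\iint q^u(z+v^u)|\chi|^2\le\E^{u+\chi}[zf_\circ]-\E^u[zf_\circ]-\iint q^u\chi\cdot\nabla v^u\le\frac12\iint q^u(z-v^u)|\chi|^2 .
\end{equation}
This holds for every $u$, and all terms are finite because the marginals have bounded second moments. If $u$ is stationary, then \eqref{eq:stat} cancels the linear term against that of the penalty. By \eqref{eq:cert},
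\[
(1-z)\iint\frac{p|\chi|^2}{2\beta}\le\Psi(u)-\Psi(u+\chi)\le\frac1{1-z}\iint\frac{p|\chi|^2}{2\beta}.
\]
Dividing by $2z$ proves \eqref{eq:sandwich} around any stationary point. In particular there is at most one.

\subsubsection{Existence and Value}
Take $(v,a,h)$ from Theorem~\ref{thm:ly}, and put $u^*=\beta h\nabla v$ and $y=1+a-\beta v$. The bound \eqref{eq:ratio} holds because $|y-1|\le z$. In differential form, \eqref{eq:system} reads
\[
\partial_tv=-\cL v-\beta h|\nabla v|^2,\qquad\partial_ta=\tilde\cL a-h|\nabla a|^2+\beta'v .
\]
Substituting $a=y+\beta v-1$ gives
\[
\partial_ty=\tilde\cL y-h|\nabla y|^2+\beta(\cL+\tilde\cL)v-2\beta h\nabla y\cdot\nabla v .
\]
Multiply by $-h^2$ and use $(\cL+\tilde\cL)v=p^{-1}\nabla\cdot(p\nabla v)$. This gives
\[
\partial_th=\tilde\cL h-p^{-1}\nabla\cdot(ph\,u^*).
\]
The Fokker--Planck equation for $p$ implies $(\partial_t-\cL^*)(ph)=p(\partial_t-\tilde\cL)h$. So $ph$ solves the Fokker--Planck equation with drift $b+u^*$, and $h_0=1$. Its flux $(b+u^*)ph$ is integrable, so a cutoff argument shows that its mass stays equal to one. By the superposition principle, $q^{u^*}=ph$.

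The equation for $v$ says that $v_t(X_t)$ is a bounded $\E^{u^*}$-martingale, so $v=v^{u^*}$. Thus \eqref{eq:stat} holds, and $u^*$ is stationary.

Finally, $z\mapsto zF(\mu_c/z)=\sup_u\{z\E^uf-\mu_cJ(u)\}$ is convex on $(0,1)$ and tends to $0$ as $z\to0$. It has the subgradient $\E^{u^*}f=\sum_nc_nz^n$. Integrating gives the first formula in \eqref{eq:value}. The second follows from $\mu J(u^*)=\E^{u^*}f-F(\mu)$. This identity also shows that $\mu J(u^*)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:cost}
\emph{Truncation in $n$.}
By Theorem~\ref{thm:ly}, the terms $n>n_0$ contribute at most $z^{n_0+1}/(1-z)\le\delta/3$ to each of the three series.

\emph{Truncation in $\mathbf j$.}
Every potential in a tree is of one of the following kinds.
\begin{itemize}
\item It has no source, and its boundary value is $f_\circ$ or $\beta(0)Y_0$ for a potential $Y$.
\item Its source is $\beta'Y$ for a potential $Y$.
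\item Its source is one pairing times a product of potentials, with a coefficient bounded by one.
\end{itemize}
Recall that $|\beta'|\le L$. Apply \eqref{eq:pot} and \eqref{eq:levels} at each of the at most $Cn$ nodes, starting from the leaves. This bounds a labelled tree by $K^n2^{-|\mathbf j|/4}$ in the supremum norm. By multilinearity, the labelled trees sum to the original tree. Using $2^{-|\mathbf j|/4}\le2^{-M/8}2^{-|\mathbf j|/8}$ for $|\mathbf j|>M$, the omitted part of $h^{(n)}$ is at most
\[
C^nK^n2^{-M/8}(1-2^{-1/8})^{-n}.
\]
After summing over $n\le n_0$ and enlarging $K$, the total is at most $K^{n_0}2^{-M/8}$. Choose the least $M$ for which this is at most $\delta/3$. Then $2^M\le(L^{n_0}/\delta)^C$.

\emph{Sampling error.}
By induction on the tree, the evaluation of a labelled tree is unbiased. It visits each node once, so it uses at most $Cn$ calls. A node $D_j$ contributes a weight of at most $4L^24^j$, so the evaluation is bounded by $K^n4^{|\mathbf j|}$. There are at most $C^n2^{M+n}$ labelled trees with $|\mathbf j|\le M$. One trial is therefore bounded by $V=K^{n_0}8^M$, and $\lceil9V^2/\delta^2\rceil$ trials reduce the standard deviation to $\delta/3$.

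The three errors sum to $\delta$, and clipping does not increase the error. The total cost, including listing the trees, is $(L^{n_0}/\delta)^C$.

\emph{Sampling the worst case.}
Draw $x\sim p_1$, compute the estimate $\hat h$ of $h_1(x)$, and accept $x$ with probability $(1-z)\hat h$. Repeat until acceptance. Since $|\E[\hat h\mid x]-h_1(x)|\le\delta$, each attempt succeeds with probability at least $(1-z)(1-\delta)$. The accepted sample has a density within $2\delta$ of $h_1p_1$ in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\subsubsection{Moving Mass to a Point}
\begin{lemma}\label{lem:move}
Let $d\ge3$, $x^*\in\R^d$, $m\in(0,1)$ and $\varepsilon>0$. There is a $u$ of linear growth such that
\[
J(u)\le\frac1{\mu_0}\log\frac1{1-m}+\varepsilon,\qquad q_1^u\{|x-x^*|\le\varepsilon\}\ge m-\varepsilon .
\]
\end{lemma}
\begin{proof}
Choose $0\le t_0<t_1<1$ so that $(\iota-\min\iota)\log\frac1{1-m}\le\varepsilon/2$ on $[t_0,t_1]$. Let $\sum_i\pi_i\delta_{x_i}$ be a finitely supported probability measure, to be chosen below. Let $x_i(t)$ move linearly from $x_i$ at time $t_1$ to $x^*$ at time $1$. For small $s>0$, let $g_{i,t}$ be the density of $\mathcal N(x_i(t),s^2I)$, and put
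\[
g_t=\sum_i\pi_ig_{i,t},\qquad\hat q_t=(1-m)p_t+mg_t\qquad(t_1\le t\le1).
\]
We set $u=0$ before $t_0$.

\emph{Forming the spikes.}
The field $\nabla\log p_t=b+\tilde b$ is $2L$-Lipschitz. So for $s^{-2}>2L$, the function $\psi=\hat q_{t_1}/p_{t_1}\ge1-m$ is bounded and Lipschitz. On $[t_0,t_1)$, put $U_t=P_{t,t_1}\psi$ and $u=\nabla\log U$, which is bounded. We have $\E U_{t_0}(X_{t_0})=1$, so It\^o's formula and Jensen's inequality give
\[
\frac12\E\int_{t_0}^{t_1}|u|^2\dd t=\E\log U_{t_0}(X_{t_0})-\E\log\psi(X_{t_1})\le\log\frac1{1-m}.
\]
This drift is a Doob transform, and it carries the law $U_{t_0}p_{t_0}$ to $\hat q_{t_1}$. For any Borel $|\varphi|\le1$, time reversal and the gradient bound give
\[
\int\varphi\,(U_{t_0}-1)p_{t_0}=m\int(\tilde P_{t_1,t_0}\varphi)(g_{t_1}-p_{t_1})\le\frac{K\,W_1(g_{t_1},p_{t_1})}{\sqrt{t_1-t_0}},
\]
where $W_1$ is the Wasserstein distance. Choose the atoms so that the right side is at most $\varepsilon/2$ for all small $s$. Then $q^u_{t_1}$ is within total variation $\varepsilon/2$ of $\hat q_{t_1}$.

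\emph{Moving the spikes.}
On $[t_1,1]$, the density $g_i$ solves the Fokker--Planck equation with drift $b+u_i$, where
\[
u_i=\dot x_i-\frac{x-x_i(t)}{2s^2}-b .
\]
Put $u=m\sum_i\pi_ig_iu_i/\hat q$. This field has linear growth, and $\hat q$ solves the Fokker--Planck equation with drift $b+u$. Hence $q_1^u$ is within total variation $\varepsilon/2$ of $(1-m)p_1+m\mathcal N(x^*,s^2I)$. This gives the second claim for small $s$.

The Lipschitz bound on $\nabla\log p_t$ and $\int p_t=1$ imply $p\le(L/\pi)^{d/2}$. By Jensen's inequality,
\[
p|u|^2\le\sum_i\frac{m\pi_ig_i\,p}{\hat q}|u_i|^2\le\sum_i\min\Big\{p,\frac{g_i}{1-m}\Big\}|u_i|^2\le A\sum_ig_i^{1/4}|u_i|^2,
\]
where $A$ is independent of $s$. The spatial integral of the right side is $O(s^{3d/4-2})$, uniformly in $t$. It tends to zero as $s\to0$ because $d\ge3$. This gives the first claim.
\end{proof}

\subsubsection{The Lower Bounds}
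If $f\equiv0$, then $F(\mu)=0$. If $f\ge0$ is continuous and $f(x^*)=1$, then Lemma~\ref{lem:move} with $m=1-\rho$ and $\varepsilon\to0$ gives $F(\mu)\ge1-\rho+\rho\log\rho=\kappa$. An estimate within $\kappa/3$ distinguishes these two cases.

For part 1, let $f_y(x)=(1-|x-y|)_+$ for $y\in\{-1,1\}^d$. The sets $\{f_y>0\}$ are disjoint. Suppose an algorithm makes at most $Q$ evaluations, and let $y$ be uniformly random. With the same internal randomness, its runs on $0$ and on $f_y$ differ with probability at most $Q/2^d$. Correctness requires this probability to be at least $1/3$, so $Q\ge2^d/3$. Note also that some set $\{f_y>0\}$ has nominal probability at most $2^{-d}$, while $q_1^u\{f_y>0\}\ge\Phi_\mu(u)$ for the loss $f_y$.

For part 2, take a 3-CNF formula in $d$ variables and read each literal as the function $\pm x_i$. Put
\[
f(x)=\Big(\min\Big\{1,\ \min_{\text{clauses}}\ \max_{\text{literals }l\text{ of the clause}}l(x)\Big\}\Big)_+ .
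\]
This is a $1$-Lipschitz ReLU network of polynomial size. It equals $1$ at every satisfying assignment. If $f(x)>0$, the signs of $x$ satisfy the formula, so $f\equiv0$ when the formula is unsatisfiable. \qed

For the constrained problem, Lemma~\ref{lem:move} gives $\phi\ge1-e^{-\mu_0\epsilon}$ whenever $f$ attains the value $1$. Both lower bounds therefore also apply to evaluating $\phi$ within $(1-e^{-\mu_0\epsilon})/3$.

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Define
\[
\Lambda(w,\nu)=\nu+\sup_u\{\E^uf(w,X_1)-\nu J(u)/\epsilon\}.
\]
This function is jointly convex, and $\Lambda(w,\nu)\ge\phi(w)$ by weak duality.

\emph{The duality gap.}
We claim that for every $w$,
\begin{equation}\label{eq:gap}
\min_{\nu\in I}\Lambda(w,\nu)\le\phi(w)+\frac{\mu_c}r(\epsilon-\epsilon_r(w))_++\delta .
\end{equation}
If $\epsilon\ge\epsilon_r(w)$, take $\mu=\mu_c/r$. Then $u^*$ is feasible, so $\Lambda(w,\mu\epsilon)\le\phi(w)+\mu(\epsilon-\epsilon_r(w))$. Suppose instead that $\epsilon<\epsilon_r(w)$. By \eqref{eq:value}, $J(u^*)$ is continuous in $\mu$, and it is at most $1/\mu$. So some $\mu\in[\mu_c/r,1/\epsilon]$ has $J(u^*)=\epsilon$, and then $\Lambda(w,\mu\epsilon)=\phi(w)$. In both cases $\nu=\mu\epsilon$ lies in $I$ unless $\nu<\delta$. In that event, raising $\nu$ to $\delta$ puts it in $I$ and increases $\Lambda$ by at most $\delta$. This proves \eqref{eq:gap}.

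\emph{The iteration.}
On $\mathcal W\times I$ we have $z\le r$. By Theorem~\ref{thm:global}, a subgradient of $\Lambda$ is
\[
\big(\E_{p_1}[h_1\nabla_wf],\ 1-\mu J(u^*)/\nu\big).
\]
The estimate used in Algorithm~\ref{alg} has norm at most $B$. By Theorem~\ref{thm:alg}, the conditional biases of its two components are at most $G\delta'$ and $\delta'/\delta$. Let $\bar\nu$ be the average of $\nu_1,\dots,\nu_H$. The regret bound for projected subgradient descent on a set of diameter at most $D+1$, together with convexity, gives
\[
\E\Lambda(\bar w,\bar\nu)-\min_{\mathcal W\times I}\Lambda\le\frac{(D+1)^2}{2\eta H}+\frac{\eta B^2}2+\Big(DG+\frac1\delta\Big)\delta'\le2\delta .
\]
Combining this with $\phi(\bar w)\le\Lambda(\bar w,\bar\nu)$ and \eqref{eq:gap} proves \eqref{eq:outer}. The cost is that of $H$ runs of \inner with $z\le r$ and accuracy $\delta'$.

\emph{The budget.}
Take $z=r$. Apply the left inequality of \eqref{eq:taylor} at $u=0$, where $v^u=zP_{t,1}f_\circ$, with $\chi=\beta\nabla v^u/(1+z)$. Since $\beta(z+v^u)\le z$,
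\[
\Psi(u^*)-\Psi(0)\ge\iint p\Big(\chi\cdot\nabla v^u-\frac{1+z}{2\beta}|\chi|^2\Big)=\frac{z^2\sigma^2(w)}{(1+z)\mu_c}.
\]
On the other hand, \eqref{eq:sandwich} gives $\Psi(u^*)-\Psi(0)\le2\mu_cJ(u^*)/(1-z)$. Together these prove \eqref{eq:budget}. \qed

\end{document}
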